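# An elementary proof of the hardness of approximating the minimum consistent acyclic DFA and decision diagram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that, unless P = NP, neither the smallest acyclic DFA nor the smallest fixed-order OBDD consistent with a sample of size $n$ can be approximated in polynomial time within a ratio $n^{1/6-\varepsilon}$. This implies the theorem of Shimozono, Hirata and Shinohara, whose exponents are $1/28$ and $1/21$. A single reduction from graph 3-colorability handles both problems. It uses neither the PCP theorem nor any other nonapproximability result.

*Keywords:* Minimum consistency problem; Acyclic automata; Decision diagrams; Hardness of approximation

## 1. Introduction

A minimum consistency problem asks for a smallest representation, from a prescribed class, of a language that contains given positive examples and avoids given negative ones. Such problems arise in learning from examples and in minimizing incompletely specified machines.

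For deterministic finite automata (DFAs), NP-hardness goes back to Gold [7] and Angluin [1]. Pitt and Warmuth [12] ruled out the approximation ratio $n^{1/14-\varepsilon}$ for samples of size $n$, unless P = NP. The small automata in their reduction count along a cycle, so the reduction does not apply to acyclic DFAs or to ordered binary decision diagrams (OBDDs).

For these two classes, Shimozono, Hirata and Shinohara [14, Theorem 4] ruled out the ratios $n^{1/28-\varepsilon}$ and $n^{1/21-\varepsilon}$, respectively, building on constructions in [8,13]. They bring a consistent automaton into a normal form with one long chain of states for each color of a graph coloring. The gap then comes from the hardness of approximating the chromatic number [2].

Later work also starts from the chromatic number. Kristensen and Miltersen [9] treated OBDDs for partial truth tables. Chalermsook, Laekhanukit and Nanongkai [4] used graph products to reach the tight ratio $n^{1-\varepsilon}$ for DFAs and acyclic DFAs. Dumitru, Yoshinaka and Shinohara [5] gave a short argument with chains of states for prefix-closed samples, relying on Zuckerman's theorem [15]. In all these results on acyclic models, the gap is inherited from the theory of probabilistically checkable proofs (PCPs).

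In this paper, we produce the gap directly by the pigeonhole principle. The only result we assume is the NP-completeness of graph 3-colorability [6]. One sample serves both classes, no normal form or graph product is needed, and the ratio is $n^{1/6-\varepsilon}$. This proves the theorem of [14] with larger exponents, although it does not reach the exponent of [4].

The general plan is due to Pitt and Warmuth [12]. A small automaton must reuse states on the positive examples, so it accepts certain spliced strings, and the negative examples force these splices to encode a solution of an NP-hard problem. Their splices come from loops. Ours come from two different examples reaching equivalent states, as in the Myhill–Nerode argument [11] and the standard lower bound for testing equality [10]. What we add is an encoding of a color as the choice of one among three equality tests.

## 2. Acyclic DFA, OBDD and minimum consistency problems

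We use the definitions of [14]. The alphabet is $\Sigma=\{0,1\}$, and $\lambda$ is the empty string. We write $x^t$ for $t$ concatenated copies of a string $x$, and $u\oplus v$ for the bitwise exclusive-or of two strings of equal length. Logarithms are to base 2.

**Definition 1.** A *DFA* $M=(Q,\delta,q_0,F)$ consists of a finite set $Q$ of states, a partial transition function $\delta:Q\times\Sigma\to Q$, an initial state $q_0$ and a set $F\subseteq Q$ of accepting states. We extend $\delta$ to strings and put
$$L(q)=\{w\in\Sigma^*\mid \delta(q,w)\text{ is defined and lies in }F\}.$$
The automaton *accepts* the strings in $L(q_0)$ and *rejects* all others. Its *size* $|M|$ is $|Q|$.

An *acyclic DFA (ADFA)* is a DFA whose transition graph has no directed cycle. A state $q$ is *redundant* if $\delta(q,0)$ and $\delta(q,1)$ are defined and equal. An *OBDD* is an ADFA with exactly one accepting state, whose size $|M|$ counts only the non-redundant states.

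The variable order of an OBDD is thus the order of the symbols in the input. Every ADFA has a state with no outgoing transition, so $|M|\ge1$ also holds for OBDDs.

A *sample* $S=\langle S_1,S_0\rangle$ consists of two disjoint finite sets of strings, the *positive* and the *negative* examples. Its *size* $n$ is the sum of their lengths. An automaton is *consistent* with $S$ if it accepts every string of $S_1$ and none of $S_0$.

**Definition 2.** MIN CON ADFA is the problem of finding, for a given sample, a consistent ADFA of minimum size. MIN CON OBDD is the corresponding problem for OBDDs.

An algorithm *approximates* one of these problems *within a ratio* $r$ if it always returns a consistent solution of size at most $r$ times the minimum.

A *3-coloring* of a simple graph $G=(V,E)$ is a map $f:V\to\{1,2,3\}$ with $f(i)\ne f(j)$ for every edge $(i,j)$. Deciding whether a given graph has a 3-coloring is NP-complete [6].

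## 3. Nonapproximability of the two problems

Since $1/6>1/21>1/28$, the following theorem implies both parts of [14, Theorem 4].

**Theorem 3.** *Let $\varepsilon>0$. Unless* P = NP, *neither* MIN CON ADFA *nor* MIN CON OBDD *can be approximated in polynomial time within a ratio $n^{1/6-\varepsilon}$, where $n$ is the size of the sample.*

**Proof.** Decreasing $\varepsilon$ only strengthens the claim, so let $\varepsilon=1/k$ for a fixed integer $k>6$. Given a graph $G=(V,E)$ with $V=\{1,\dots,m\}$ and $m\ge2$, put
$$b=k\lceil\log m\rceil,\qquad p=2^b,\qquad l=6bm .$$
Then $m^k\le p\le(2m)^k$ and $l=O(m\log m)$.

A *block* is a string $x$ of length $3b$, divided into three *fields* $x[1],x[2],x[3]$ of length $b$. For two blocks $x$ and $y$, let
$$A(x,y)=\{a\in\{1,2,3\}\mid x[a]=y[a]\}.$$
The examples are built from the following set of $p^2$ blocks:
$$X=\{u\cdot v\cdot(u\oplus v)\mid u,v\in\Sigma^b\}.$$
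Any two fields of a block in $X$ determine the third. Hence
$$|A(x,y)|\le1\quad\text{for distinct }x,y\in X. \tag{1}$$

Define the sample $S_G=\langle S_1,S_0\rangle$ as follows:

(i) $S_1$ consists of the strings $x^{2m}$ for all $x\in X$.

(ii) $S_0$ consists of the strings
$$y^{2i-1}\,x^{2(j-i)}\,z^{2(m-j)+1}$$
for all edges $(i,j)$ with $i<j$ and all $x,y,z\in X$ such that $|A(x,y)\cup A(x,z)|\le1$.

Every example has length $l$. We view it as $m$ pairs of blocks, one pair for each node. The string in (ii) then reads
$$(yy)\cdots(yy)\ \underbrace{(yx)}_{\text{pair }i}\ (xx)\cdots(xx)\ \underbrace{(xz)}_{\text{pair }j}\ (zz)\cdots(zz).$$
The condition in (ii) forces $y\ne x$, so $S_1$ and $S_0$ are disjoint. The sample can be listed in time polynomial in $m$, and its size satisfies
$$n\le l\,(p^2+|E|\,p^6)\le l\,m^2p^6\le(lp)^6. \tag{2}$$

The next two lemmas show that, up to factors polynomial in $l$, size $p$ suffices if $G$ is 3-colorable and size $p^2$ is necessary if it is not.

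**Lemma 4.** *If $G$ is 3-colorable, then $S_G$ has a consistent ADFA with exactly one accepting state and at most $4lp$ states. Hence the optimum of each problem is at most $4lp$.*

**Proof.** Let $f$ be a 3-coloring. Consider the following test on strings of length $l$: for every $i\in V$, the two blocks of pair $i$ must agree in field $f(i)$.

Every positive example passes. If the negative example in (ii) passed, we would have $f(i)\in A(x,y)$ and $f(j)\in A(x,z)$. As $f(i)\neq f(j)$, this contradicts the condition in (ii).

To carry out the test, use states $(t,u)$, where $t\in\{0,\dots,l\}$ counts the symbols read and $u$ is a string of length at most $b$. The initial state is $(0,\lambda)$ and the accepting state is $(l,\lambda)$. While reading pair $i$, the automaton updates $u$ as follows:

- In field $f(i)$ of the first block, it appends each symbol to $u$.
- In field $f(i)$ of the second block, it checks each symbol against the first symbol of $u$ and deletes that symbol from $u$. If the check fails, the transition is undefined.
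- Elsewhere it leaves $u$ unchanged.

Every transition increases $t$, so the automaton is acyclic. It has at most $(l+1)(2p-1)<4lp$ states. □

**Lemma 5.** *If $S_G$ has a consistent DFA or OBDD $M$ with $|M|<(p/l)^2$, then $G$ is 3-colorable.*

**Proof.** For $i\in V$ and $x\in X$, cut the positive example $x^{2m}$ in the middle of pair $i$, and let
$$R_i(x)=\{w\mid M\text{ accepts }x^{2i-1}w\}.$$
Thus $R_i(x)=L(q)$ for $q=\delta(q_0,x^{2i-1})$. This state exists because $M$ accepts $x^{2m}$.

For each $i$, the map $R_i$ takes at most $4l|M|$ values. For a DFA this is clear, since $q$ has only $|M|$ possible values. For an OBDD, follow the computation on $x^{2m}$ from $q$ to the first state $r$, possibly $q$ itself, that is accepting or non-redundant. Let $d\le l$ be the number of steps taken. The states passed before $r$ are redundant and non-accepting, so $L(q)=\Sigma^dL(r)$. There are at most $(l+1)(|M|+1)\le4l|M|$ choices of $(d,r)$, as claimed.

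Call $x\in X$ *isolated at $i$* if no other $y\in X$ has $R_i(y)=R_i(x)$. At most $4l|M|$ blocks are isolated at any one node, and
$$m\cdot4l|M|\le l^2|M|<p^2=|X|.$$
Hence some $x\in X$ is isolated at no node. Fix this $x$, and for each $i\in V$ choose $y_i\in X\setminus\{x\}$ with $R_i(y_i)=R_i(x)$. By (1), we can choose a color $f(i)\in\{1,2,3\}$ such that
$$A(x,y_i)\subseteq\{f(i)\}.$$

We show that $f$ is a 3-coloring. Let $(i,j)$ be an edge with $i<j$. The positive example $y_j^{2m}$ is accepted and $R_j(y_j)=R_j(x)$, so $M$ accepts
$$x^{2j-1}\,y_j^{2(m-j)+1}.$$
Since $R_i(x)=R_i(y_i)$, it also accepts
$$y_i^{2i-1}\,x^{2(j-i)}\,y_j^{2(m-j)+1}.$$
This string is therefore not in $S_0$. By (ii), the set $A(x,y_i)\cup A(x,y_j)$ has at least two elements. It is contained in $\{f(i),f(j)\}$, so $f(i)\ne f(j)$. □

We now finish the proof of the theorem. Suppose that a polynomial-time algorithm approximates one of the two problems within $n^{1/6-\varepsilon}$, and let $M$ be its output on $S_G$. Since $l=O(m\log m)$, we have $4l^4<m^6$ for all but finitely many $m$. Graphs of the exceptional sizes can be decided by exhaustive search, so we assume this inequality.

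If $G$ is 3-colorable, then Lemma 4, inequality (2) and $p^{6\varepsilon}\ge m^6$ give
$$|M|\le(lp)^{1-6\varepsilon}\cdot4lp\le\frac{4l^2p^2}{m^6}<\Bigl(\frac pl\Bigr)^2 .$$
If $G$ is not 3-colorable, then $|M|\ge(p/l)^2$ by Lemma 5. Comparing $|M|$ with $(p/l)^2$ thus decides 3-colorability in polynomial time, and P = NP. □

The proof also covers the customary form of OBDDs [3], in which edges may skip variables and the size counts all nodes, including the two sinks. All examples have length $l$, so they are assignments to $l$ ordered variables. In Lemma 4, keep the reachable states and send the failed checks to a rejecting sink. In Lemma 5, the set $R_i(x)$ is determined by the first node on the computation path that is a sink or tests a variable beyond the cut. Hence $R_i$ takes at most $|M|$ values.

Lemma 5 does not require a DFA to be acyclic, so the same proof gives the following.

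**Corollary 6.** *Let $\varepsilon>0$. Unless* P = NP, *no polynomial-time algorithm always finds a consistent DFA, even with cycles allowed, whose size is at most $n^{1/6-\varepsilon}$ times that of the smallest consistent ADFA. In particular, the minimum consistent DFA cannot be approximated within this ratio.*

## 4. Conclusion

We have derived polynomial nonapproximability of the minimum consistent acyclic DFA and OBDD from the NP-completeness of 3-colorability alone. A coloring tells an automaton which single field to remember at each node. Conversely, a small automaton confuses one fixed block with some other block at every node, and the fields on which these blocks agree form a coloring.

The argument also recovers the ratio $n^{1/14-\varepsilon}$ of [12] for general DFAs. We do not know whether a comparably elementary reduction reaches the tight ratio of [4]. As in [14], the variable order is fixed throughout, and the proof does not address OBDDs whose order may be chosen freely.
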